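\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\dt}{\Delta t}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}

\title{Delayed corrections for perturbed diagonally implicit\\ Runge--Kutta methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed accuracy diagonally implicit Runge--Kutta (DIRK) methods solve each stage with a cheap
approximation $f_\eps$ of $f$. Existing corrections iterate on the stage, which takes more
evaluations of $f$ and, on stiff problems, a stabilization matrix. We ask whether the stage can be
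left as it is and its residual cancelled in later steps. To do this we add a fixed combination of the
last $m$ residuals to each stage equation, which needs no further evaluation or solve. We assume an
algebraically stable method, a constant step, a contractive $f$, and a perturbation bounded by
$\eps$ at the computed stages. If the stability function is not of modulus one on the whole imaginary
axis, a suitable combination gives a perturbation error $O(\eps\dt(1+V))$, where $V$ is the total
variation of the resolvent of the Jacobian along the computation. On linear problems this is
$O(\eps\dt)$ for every stiffness and every final time. For all other methods, including the implicit
midpoint rule, no correction computed from residuals alone has this last property. For smooth $f$,
with accurate solves in the last $m$ steps, we obtain $O(\eps\dt^{m+1}+\eps^2\dt^2)$ with a constant
that depends on $f$. We also prove a high order bound that is uniform in the stiffness when the
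Jacobian varies slowly and a vanishing fraction of the steps is exact. No correction computed from
residuals alone removes the quadratic term.
\end{abstract}

\noindent{\bf Classification codes:} 65L04, 65L06, 65L20, 65L70, 65M20.

\section{Overview}

Most of the cost of a DIRK method for a stiff system
\begin{equation}\label{ode}
y'=f(y),\qquad y(0)=y_0,
\end{equation}
lies in its implicit stages. In the mixed accuracy framework of Grant \cite{Grant}, these stages are
solved with an approximation $f_\eps$, such as a low precision or linearized version of $f$, while
all explicit evaluations use $f$. For contractive problems with $\|f'\|\le L$, Driscoll et al.\
\cite{Stable} bounded the resulting perturbation error at time $T_f$ by $O(\eps\dt LT_f)$, for
large enough $\dt$.

The known corrections reduce this error by returning to the stage equation. Each explicit correction
\cite{Grant} gains a power of $\dt$, but can destabilize the method when $\dt L$ is large
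\cite{Burnett1,Burnett2}. The stabilized corrections of \cite{Stable} address this with a matrix
$\Phi=(I-a_{ii}\dt J)^{-1}$, for a suitable approximate Jacobian $J$. Both kinds add work to every
stage of every step, and this cost is measured in \cite{Herrera}. The methods of \cite{Smooth} avoid
corrections, but they need a smooth perturbation that vanishes at $y_n$, and their error bounds
still contain the factor $LT_f$.

A mixed accuracy method evaluates $f$ accurately at each inaccurate stage value, so it already knows
the residual of that stage. This suggests a question: \emph{can the residual be cancelled later,
by the inaccurate solves that will be performed anyway?} We show that it can. A \emph{delayed
correction} adds a fixed combination of the last $m$ residuals of a stage to its right hand side.
It uses $m$ stored vectors per stage, and no additional evaluation, solve or Jacobian.

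Our results concern algebraically stable methods with constant step, contractive $f$, and
perturbations that are bounded by $\eps$ at the computed stages but otherwise arbitrary. Call a
method \emph{damped} if its stability function satisfies $|R(\ii\omega)|\not\equiv1$.
\begin{itemize}
\item For a damped method, a suitable delayed correction replaces $LT_f$ in the bound above by
$1+V$, where $V$ is the total variation of $(I-\dt J)^{-1}$ along the secant Jacobians $J$ of the
computation. For a semilinear problem it replaces $LT_f$ by $1+L_0T_f$, where $L_0$ is the Lipschitz
constant of the nonlinear part. On linear problems the errors do not accumulate at all
(Theorem~\ref{thm:stab}).
\item For smooth $f$, the perturbation error of $p-1$ corrections per stage is matched, up to a term
$O(\eps^2\dt^2)$, with a total number of extra evaluations that does not depend on the number of steps
(Theorem~\ref{thm:acc}). The constant here depends on $L$. Theorem~\ref{thm:stiff} is a counterpart
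that is uniform in $L$, for damped methods and Jacobians close to a slowly varying family. It
requires a vanishing fraction of the steps to be exact.
\item Among corrections computed from residuals alone, damping is necessary to prevent accumulation,
and the term $\eps^2\dt^2$ is unavoidable. The shortest delayed corrections that prevent accumulation
on all linear problems have $m=4$ for SDIRK3 and $m=6$ for SDIRK4 (Theorem~\ref{thm:lower} and
Corollary~\ref{cor:iff}).
\end{itemize}

Feeding back known errors is an old idea. It underlies compensated summation \cite{Kahan}, and the
higher order version used here is the noise shaping of sigma--delta quantization \cite{DD,Gunturk}.
We know of no earlier use of noise shaping for inexact implicit stages. The closest device we know
is that of Rodrigues \cite{Rodrigues}, who moves the residual into the explicit part of an
implicit--explicit splitting within the same step, trading stability for efficiency. One-step bounds
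for inexact stages that do not depend on the stiffness are classical \cite{Dekker,HW}, and the error
from stopping Newton's iteration is studied in \cite{Spijker}. Our proofs also use the freezing of
slowly varying coefficients \cite{Desoer}, and an elementary quantitative form of the decay of
$R^n(R-I)$ studied in \cite{KT}.

Section~\ref{sec:method} defines delayed corrections and derives the error equation.
Sections~\ref{sec:stab} and~\ref{sec:acc} treat stability and accuracy. Section~\ref{sec:lower}
contains the lower bounds, and Section~\ref{sec:conc} our conclusions.

\section{Perturbed methods with delayed corrections}\label{sec:method}

Let $f\in C^1(\mathbb R^d,\mathbb R^d)$ be contractive in some inner product,
\[
(x-y,f(x)-f(y))\le0\quad\text{for all }x,y,
\]
and let $L=\sup\|f'\|$, which may be infinite. A matrix $Z$ is \emph{dissipative} if $(Zv,v)\le0$
for all $v$. Thus every $f'(y)$ is dissipative. The unperturbed method is
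\begin{equation}\label{dirk}
z_n^{(i)}=z_n+\dt\sum_{j\le i}a_{ij}f(z_n^{(j)}),\qquad
z_{n+1}=z_n+\dt\sum_{i=1}^sb_if(z_n^{(i)}),\qquad z_0=y_0,
\end{equation}
for $0\le n<N$, with $T_f=N\dt$. Write $\ve$ for the vector of ones, $\mB=\operatorname{diag}(\vb)$
and $c_i=\sum_ja_{ij}$. We assume throughout that
\begin{equation}\label{alg}
b_i>0,\qquad \vb^T\ve=1,\qquad M=\mB\mA+\mA^T\mB-\vb\vb^T\ \text{ is positive semidefinite}.
\end{equation}
Since $M_{ii}=2b_ia_{ii}-b_i^2$, every $a_{ii}$ is positive.

Fix a real monic \emph{delay polynomial}
\[
g(\zeta)=\zeta^m+g_1\zeta^{m-1}+\dots+g_m,
\]
and set $g_0=1$ and $g_k=0$ for $k>m$. With $r_n^{(i)}=0$ for $n<0$, the corrected method is
\begin{subequations}\label{method}
\begin{align}
x_n^{(i)}&=y_n+\dt\sum_{j<i}a_{ij}f(y_n^{(j)})+\sigma_n^{(i)},\qquad
\sigma_n^{(i)}=\sum_{k=1}^mg_kr_{n-k}^{(i)},\\
y_n^{(i)}&=x_n^{(i)}+a_{ii}\dt f_\eps(y_n^{(i)}),\\
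r_n^{(i)}&=y_n^{(i)}-x_n^{(i)}-a_{ii}\dt f(y_n^{(i)}),\\
y_{n+1}&=y_n+\dt\sum_{i=1}^sb_if(y_n^{(i)}).
\end{align}
\end{subequations}
The choice $g=1$ gives the uncorrected method of \cite{Grant,Stable}. As in \cite{Stable}, we assume
that $\|f-f_\eps\|\le\eps$ at the computed stages, that is,
\begin{equation}\label{res}
\|r_n^{(i)}\|\le a_{ii}\eps\dt .
\end{equation}
Nothing else is assumed about $f_\eps$. It may be discontinuous and may change from stage to stage.
Conversely, any residuals satisfying \eqref{res} can occur, by taking
$f_\eps=f+r_n^{(i)}/(a_{ii}\dt)$ at that stage. We call a step \emph{exact} if its residuals vanish.
Such a step still includes the terms $\sigma_n^{(i)}$.

We study the errors $E_n=y_n-z_n$ and $E_n^{(i)}=y_n^{(i)}-z_n^{(i)}$. Unless stated otherwise,
$C$ and $c$ denote positive constants that depend only on the method and on $g$. In particular they
do not depend on $f$, $d$, $\eps$, $\dt$ or $N$.

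\subsection{Implicit midpoint rule}
The mechanism is easiest to see for the implicit midpoint rule and $f(y)=Jy$. With
$R=(I-\frac12\dt J)^{-1}(I+\frac12\dt J)$, we have
$E_{n+1}=RE_n+(R-I)(r_n+\sigma_n)$. The choices $\sigma_n=0$ and $\sigma_n=-r_{n-1}$ give,
respectively,
\[
E_N=\sum_{k=0}^{N-1}R^{N-1-k}(R-I)r_k,\qquad
E_N=(R-I)r_{N-1}+\sum_{k=0}^{N-2}R^{N-2-k}(R-I)^2r_k .
\]
One delay multiplies every contribution but the last by a further factor $R-I$, and more delays give
more factors. Each factor is $O(\dt)$ on nonstiff modes and has norm at most $2$ in general. If
$|R|$ is close to $1$ only where $R$ is close to $1$, these factors suppress precisely the modes that
the method fails to damp. The midpoint rule does not have this property, but SDIRK3 and SDIRK4 do.

\subsection{General DIRK method}
Define the secant Jacobians and their resolvents by
\[
J_n^{(i)}=\int_0^1f'(z_n^{(i)}+\theta E_n^{(i)})\,d\theta,\qquad
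\Phi_n^{(i)}=(I-\dt J_n^{(i)})^{-1}.
\]
The $J_n^{(i)}$ are dissipative. Subtracting \eqref{dirk} from \eqref{method} gives, at step $n$,
\begin{equation}\label{onestep}
E^{(i)}=E+\sum_{j\le i}a_{ij}Z_jE^{(j)}+\rho^{(i)},\qquad E^+=E+\sum_ib_iZ_iE^{(i)},
\end{equation}
with $E=E_n$, $E^+=E_{n+1}$, $Z_j=\dt J_n^{(j)}$ and $\rho^{(i)}=\sum_{k=0}^mg_kr_{n-k}^{(i)}$.
Let
\[
R(\xi)=1+\xi\vb^T(I-\xi\mA)^{-1}\ve,\qquad (Q_1(\xi),\dots,Q_s(\xi))=\xi\vb^T(I-\xi\mA)^{-1}.
\]
These functions are finite at infinity, their poles lie among the points $1/a_{jj}$, and $Q_i(0)=0$.
The first lemma collects standard facts about \eqref{onestep}; compare \cite{Crouzeix,Dekker,HW}.

\begin{lem}\label{lem:step}
Let $Z_1,\dots,Z_s$ be dissipative and $\Phi_j=(I-Z_j)^{-1}$. Then \eqref{onestep} has a unique
solution, of the form $E^+=PE+\sum_iQ^{(i)}\rho^{(i)}$, and
\[
\|P\|\le1,\qquad \|Q^{(i)}\|\le C\min(1,\max_j\|Z_j\|),\qquad
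\|E^{(i)}\|\le C(\|E\|+\max_j\|\rho^{(j)}\|).
\]
For a second family $\tilde Z_j$ of dissipative matrices,
\begin{equation}\label{lip}
\|P-\tilde P\|+\|Q^{(i)}-\tilde Q^{(i)}\|\le C\max_j\|\Phi_j-\tilde\Phi_j\|,\qquad
\|\Phi_j-\tilde\Phi_j\|\le\|Z_j-\tilde Z_j\|.
\end{equation}
If all $Z_j$ equal $Z$, then $P=R(Z)$ and $Q^{(i)}=Q_i(Z)$.
\end{lem}

\begin{proof}
The matrices $\Phi_j$ and $S_j=(I-a_{jj}Z_j)^{-1}$ have norm at most one. With $\psi_i=Z_iE^{(i)}$,
the stage equations read
\[
v_i=E+\rho^{(i)}+\sum_{j<i}a_{ij}\psi_j,\qquad E^{(i)}=S_iv_i,\qquad \psi_i=a_{ii}^{-1}(S_i-I)v_i .
\]
So $P$, $Q^{(i)}$ and the maps from the data to $E^{(i)}$ are fixed noncommutative polynomials in
the $S_j$. Each term of $Q^{(i)}$ contains a factor $S_j-I=a_{jj}Z_jS_j$. This proves the bounds on
$Q^{(i)}$ and $E^{(i)}$. When all $\rho^{(i)}$ vanish, expanding $\|E^+\|^2$ gives
\begin{equation}\label{energy}
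\|E^+\|^2=\|E\|^2+2\sum_ib_i(\psi_i,E^{(i)})-\sum_{i,j}M_{ij}(\psi_i,\psi_j),
\end{equation}
and hence $\|P\|\le1$.

Now fix $j$, drop it from the notation, and put $a=a_{jj}$ and $\Lambda=aI+(1-a)\Phi=(I-aZ)\Phi$. Then
\begin{equation}\label{SPhi}
S=\Phi\Lambda^{-1},\qquad \Lambda^{-1}=a^{-1}I+(1-a^{-1})S,\qquad
S-\tilde S=a\Lambda^{-1}(\Phi-\tilde\Phi)\tilde\Lambda^{-1}.
\end{equation}
Thus $\|S-\tilde S\|\le C\|\Phi-\tilde\Phi\|$, which gives the first part of \eqref{lip}. The second
part follows from $\Phi-\tilde\Phi=\Phi(Z-\tilde Z)\tilde\Phi$. The last claim follows by solving
\eqref{onestep} with all $Z_j=Z$.
\end{proof}

Write $P_n,Q_n^{(i)}$ for the matrices of step $n$. Once the computation is complete they are fixed
matrices, so superposition gives
\begin{equation}\label{super}
E_N=\sum_{k<N}\sum_iG_{N,k}^{(i)}r_k^{(i)},\qquad
G_{k,k}^{(i)}=0,\quad G_{n+1,k}^{(i)}=P_nG_{n,k}^{(i)}+g_{n-k}Q_n^{(i)}.
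\end{equation}
The matrix $G_{N,k}^{(i)}$ is the combined effect of one residual and its delayed corrections. If
$\dt J_n^{(j)}=Z$ for all $n$ and $j$, then $G_{k+\ell,k}^{(i)}=F_\ell^{(i)}(Z)$, where
\begin{equation}\label{F}
F_\ell^{(i)}=Q_i\sum_{j<\ell}g_jR^{\ell-1-j}.\qquad
\text{For $\ell>m$ this is}\quad F_\ell^{(i)}=Q_i\,g(R)\,R^{\ell-1-m}.
\end{equation}

\section{Stability analysis of delayed corrections}\label{sec:stab}

\subsection{Choosing the delay polynomial}
Suppose the method is damped. Then $1-|R(\ii\omega)|^2$ is a nonnegative rational function with
finitely many zeros on $\mathbb R\cup\{\infty\}$, one of which is $\omega=0$. Let $\nu$ be the largest
multiplicity of these zeros, using the variable $1/\omega$ at infinity. Let $q$ be the monic
polynomial with a simple root at each distinct value taken by $R(\ii\omega)$ at these zeros. It is
real by symmetry. Comparing orders of vanishing gives
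\begin{equation}\label{contact}
|q(R(\ii\omega))|^\nu\le C\,(1-|R(\ii\omega)|)\qquad\text{for all real }\omega.
\end{equation}
We call the method \emph{simply damped} if $\omega=0$ is the only zero, in which case
$q(\zeta)=\zeta-1$. For an integer $\mu\ge1$ we take
\begin{equation}\label{beta}
g=q^\mu,\qquad
\beta=\begin{cases}(\mu+1)/\nu&\text{if the method is simply damped},\\ \mu/\nu&\text{otherwise.}\end{cases}
\end{equation}

The methods SDIRK3 and SDIRK4 used in \cite{Stable} have $s=2$ and $s=3$ stages, order $s+1$, and a
constant diagonal $a$. For both, $(1+a^2\omega^2)^s(1-|R(\ii\omega)|^2)$ is an even polynomial of
degree at most $2s$ that is $O(\omega^{s+2})$. Therefore
\[
1-|R(\ii\omega)|^2=(1-R(\infty)^2)\Big(\frac{a^2\omega^2}{1+a^2\omega^2}\Big)^s,
\]
where $R(\infty)=1-\sqrt3$ for SDIRK3 and $R(\infty)\approx-0.630$ for SDIRK4. Both methods are simply
damped, with $\nu=4$ and $\nu=6$.

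We use von Neumann's inequality \cite[Section IV.11]{HW}: if $Z$ is dissipative and $\varphi$ is a
rational function bounded on $\operatorname{Re}\xi\le0$, then
$\|\varphi(Z)\|\le\sup_\omega|\varphi(\ii\omega)|$. We complexify the space when necessary.

\begin{lem}\label{lem:decay}
For a damped method with \eqref{beta}, and every dissipative $Z$,
$\|F_\ell^{(i)}(Z)\|\le C(1+\ell)^{-\beta}$.
\end{lem}

\begin{proof}
Only $\ell>m$ needs an argument. Put $u=1-|R(\ii\omega)|\in[0,1]$. By \eqref{contact},
$|g(R(\ii\omega))|\le Cu^{\mu/\nu}$. In the simply damped case we also have
$|Q_i(\ii\omega)|\le Cu^{1/\nu}$, because $Q_i(0)=0$. So \eqref{F} gives
$|F_\ell^{(i)}(\ii\omega)|\le Cu^\beta(1-u)^{\ell-1-m}\le C(1+\ell)^{-\beta}$, and von Neumann's
inequality applies.
\end{proof}

\subsection{Bounding the final time error}
List the resolvents in the order of the computation,
\[
\Phi_0^{(1)},\dots,\Phi_0^{(s)},\ \Phi_1^{(1)},\dots,\Phi_{N-1}^{(s)},
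\]
and let $V$ be the sum of the norms of the differences of consecutive entries. The next theorem is
our main result.

\begin{thm}\label{thm:stab}
Let $f$ be contractive, and assume \eqref{alg} and \eqref{res}. The following hold for every $\dt>0$.
\begin{enumerate}
\item[(a)] For every method and every $g$, $\ \|E_N\|\le C\eps T_f\min(1,\dt L)$.
\item[(b)] Let the method be damped, with $g$ as in \eqref{beta} and $\beta>1$. If some matrix $J$
satisfies $\|f'(y)-J\|\le L_0$ for all $y$, then
\[
\|E_N\|\le C\eps\dt\,(1+L_0T_f).
\]
\item[(c)] Let the method be damped, with $g$ as in \eqref{beta} and $\beta>2$. Then
\[
\|E_N\|\le C\eps\dt\,(1+V).
\]
\end{enumerate}
The bounds in (b) and (c) also hold for $E_n$ and $E_n^{(i)}$ with $n<N$.
\end{thm}

\begin{proof}
Since $\|\rho^{(i)}\|\le C\eps\dt$, Lemma~\ref{lem:step} gives
$\|E_{n+1}\|\le\|E_n\|+C\eps\dt\min(1,\dt L)$. This proves (a).

For (b) and (c), we follow each residual separately and freeze the Jacobian at the step where it was
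created. Fix $k$ and $i$, and let $Z=\dt J_k^{(1)}$ and
$\Theta_\ell=G_{k+\ell,k}^{(i)}-F_\ell^{(i)}(Z)$. Then $\Theta_0=0$ and
\[
\Theta_{\ell+1}=P_{k+\ell}\Theta_\ell+\big(P_{k+\ell}-R(Z)\big)F_\ell^{(i)}(Z)
+g_\ell\big(Q_{k+\ell}^{(i)}-Q_i(Z)\big).
\]
We have $\|P_{k+\ell}\|\le1$ and $|g_\ell|\le C(1+\ell)^{-\beta}$. By \eqref{lip} and
Lemma~\ref{lem:decay},
\[
\|G_{N,k}^{(i)}\|\le C(1+N-k)^{-\beta}
+C\sum_{\ell=0}^{N-1-k}(1+\ell)^{-\beta}\max_j\|\Phi_{k+\ell}^{(j)}-\Phi_k^{(1)}\|.
\]
Substituting in \eqref{super} and exchanging the sums gives
\begin{equation}\label{master}
\|E_N\|\le C\eps\dt\sum_{\ell=0}^N\frac{1+V_\ell}{(1+\ell)^\beta},\qquad
V_\ell=\sum_{k=0}^{N-1-\ell}\max_j\|\Phi_{k+\ell}^{(j)}-\Phi_k^{(1)}\|.
\end{equation}
In case (b), any two secant Jacobians differ by at most $2L_0$, so $V_\ell\le2L_0T_f$ by \eqref{lip}.
In case (c), bound each term of $V_\ell$ by the consecutive differences between $\Phi_k^{(1)}$ and
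$\Phi_{k+\ell}^{(s)}$. Each difference is used for at most $\ell+1$ values of $k$, so
$V_\ell\le(\ell+1)V$. In both cases the resulting series converges. The same argument applies at
any earlier step, and Lemma~\ref{lem:step} then bounds the stage errors.
\end{proof}

\begin{rmk}
For SDIRK3, part (b) holds with
\[
\sigma_n^{(i)}=-4r_{n-1}^{(i)}+6r_{n-2}^{(i)}-4r_{n-3}^{(i)}+r_{n-4}^{(i)},
\]
and part (c) holds with $m=8$. For SDIRK4 the corresponding values are $m=6$ and $m=12$. The matrix
$J$ in (b) is the one that a static stabilization would have to find and invert. Here it appears
only in the analysis. Also $V\le2sLT_f$, so (c) is never worse than $C\eps\dt(1+LT_f)$.
\end{rmk}

\begin{rmk}
The quantity $V$ can be small even when the nonlinear term carries all of the stiffness. Consider the
porous medium discretization $f(y)=-\mathcal Ky^3$, with $\mathcal K$ symmetric positive definite and
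the inner product $(u,v)=u^T\mathcal K^{-1}v$. The secant Jacobians are the self-adjoint matrices
$-\mathcal KW$, with $W$ diagonal and nonnegative. For two of them,
\[
((\Phi-\tilde\Phi)u,v)=-\dt\,(\Phi v)^T(W-\tilde W)\tilde\Phi u,\qquad
\dt\,(\Phi v)^TW\Phi v=(v-\Phi v,\Phi v)\le\tfrac14\|v\|^2.
\]
If $W$ and $\tilde W$ are positive, the Cauchy--Schwarz inequality gives
\[
\|\Phi-\tilde\Phi\|\le\tfrac14\max_j\frac{|W_{jj}-\tilde W_{jj}|}{(W_{jj}\tilde W_{jj})^{1/2}}.
\]
Suppose the entries of all stage values of both solutions lie in a fixed compact subset of
$(0,\infty)$. Then $V$ is bounded by a multiple of the total variation of those stage values in the
maximum norm, and the multiple does not depend on $\mathcal K$.
\end{rmk}

For small perturbations, $V$ can be replaced by a quantity that depends only on the unperturbed
solution. Let $V_z$ be defined like $V$, with $f'(z_n^{(i)})$ in place of $J_n^{(i)}$. Let $D$ be the
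largest of $\eps\dt$ and all the $\|E_n\|$ and $\|E_n^{(i)}\|$.

\begin{cor}\label{cor:apriori}
In case (c) of Theorem~\ref{thm:stab}, let $f'$ have Lipschitz constant $L_2$. There is $\tau>0$,
depending only on the method and $g$, such that $\eps\dt L_2T_f\le\tau$ implies
$D\le C\eps\dt(1+V_z)$.
\end{cor}

\begin{proof}
We have $\|J_n^{(i)}-f'(z_n^{(i)})\|\le L_2D/2$, so $V\le V_z+sT_fL_2D$ by \eqref{lip}. Hence
$D\le C\eps\dt(1+V_z)+Cs\tau D$. Take $\tau=1/(2Cs)$.
\end{proof}

\section{Accuracy of delayed corrections}\label{sec:acc}

The residuals of the last few steps have no later steps in which to be cancelled. If we solve those
steps accurately, we can gain further powers of $\dt$. We first separate the part of the error that
is linear in the residuals.

\begin{lem}\label{lem:lin}
Let $f'$ have Lipschitz constant $L_2$, and let $\bar J_n^{(i)}$ be dissipative matrices with
$\|f'(z_n^{(i)})-\bar J_n^{(i)}\|\le\eta$. Define $\bar P_n$, $\bar Q_n^{(i)}$, $\bar G_{n,k}^{(i)}$ and
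$\bar E_n$ by Lemma~\ref{lem:step} and \eqref{super}, using these matrices and the same residuals. Then
\[
\|E_N-\bar E_N\|\le CT_f(\eta+L_2D)D.
\]
\end{lem}

\begin{proof}
We have
\[
E_{n+1}-\bar E_{n+1}=\bar P_n(E_n-\bar E_n)+(P_n-\bar P_n)E_n+\sum_i(Q_n^{(i)}-\bar Q_n^{(i)})\rho_n^{(i)}.
\]
By \eqref{lip}, the last two terms have norm at most $C\dt(\eta+L_2D)D$. Sum over $n$, using
$\|\bar P_n\|\le1$.
\end{proof}

\subsection{Smooth problems}
The first result needs no damping, so it includes the implicit midpoint rule.

\begin{thm}\label{thm:acc}
Let $f$ be smooth and contractive, with all derivatives of order at least one bounded. Assume
\eqref{alg} and \eqref{res}, and let $g(\zeta)=(\zeta-1)^m$ with $m\ge1$. Let $\delta$ be the largest
norm of a residual in the last $m$ steps. Then for $\dt\le1$,
\[
\|E_N\|\le C\big(\eps\dt^{m+1}+\eps^2\dt^2+\dt\,\delta\big),
\]
where $C$ also depends on $f$, $y_0$ and $T_f$.
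\end{thm}

\begin{proof}
Theorem~\ref{thm:stab}(a) and Lemma~\ref{lem:step} give $D\le C\eps\dt$. Apply Lemma~\ref{lem:lin}
with $\bar J_n^{(i)}=f'(z_n^{(i)})$ to get $\|E_N-\bar E_N\|\le C\eps^2\dt^2$. It remains to bound
$\bar E_N$.

Call a sequence \emph{regular} if it equals $\varphi(z_n,\dt)$ for a smooth function $\varphi$ on
$\mathbb R^d\times[0,1]$ that does not depend on $n$ or $\dt$. The stage values are regular by the
implicit function theorem. Hence so are $(z_{n+1}-z_n)/\dt$, $(\bar P_n-I)/\dt$ and
$\bar Q_n^{(i)}/\dt$. Sums, products and shifts of regular sequences are regular, and the forward
difference $\nabla$ of a regular sequence is $\dt$ times a regular sequence. One step of \eqref{dirk}
is nonexpansive, so $\|z_{n+1}-z_n\|\le\|z_1-z_0\|\le C\dt$. The $z_n$ therefore stay in a fixed
ball, and each regular sequence is bounded.

Fix $i$, and let $U_n=\bar P_{N-1}\cdots\bar P_n$, with $U_N=I$. Define
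\[
X_n^{[0]}=\bar Q_n^{(i)},\qquad X_n^{[j+1]}=\nabla X_n^{[j]}+(I-\bar P_{n+j+1})X_n^{[j]}.
\]
By induction, $X^{[j]}$ is $\dt^{j+1}$ times a regular sequence, and
$\nabla^j(U_{n+1}\bar Q_n^{(i)})=U_{n+j+1}X_n^{[j]}$ for $n+j<N$. Since $g_j=(-1)^j\binom mj$, for
$k<N-m$ we obtain
\[
\bar G_{N,k}^{(i)}=\sum_{j=0}^mg_jU_{k+j+1}\bar Q_{k+j}^{(i)}=(-1)^mU_{k+m+1}X_k^{[m]}=O(\dt^{m+1}).
\]
For the remaining $m$ values of $k$, $\bar G_{N,k}^{(i)}=O(\dt)$. By \eqref{super},
$\|\bar E_N\|\le CN\dt^{m+1}\eps\dt+C\dt\,\delta$.
\end{proof}

\begin{rmk}
With no accurate steps at all, $\delta\le C\eps\dt$. A single delay therefore improves $O(\eps\dt)$ to
$O(\eps\dt^2)$ when $\eps\le1$. For a method of order $p\ge2$, take $m=p-1$. An explicit correction
replaces a stage value $y$ by $y-r$, and multiplies the norm of its residual by at most $a_{ii}\dt L$.
For small $\dt$, applying $m-1$ of them to each stage of the last $m$ steps gives
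$\delta\le C\eps\dt^m$, and so
\[
\|E_N\|\le C(\eps\dt^p+\eps^2\dt^2).
\]
This takes $s(p-1)(p-2)$ extra evaluations of $f$ in the entire computation. Applying $p-1$
corrections at every stage takes $s(p-1)N$.
\end{rmk}

\subsection{Stiff problems}
The proof above uses $\bar P_n=I+O(\dt)$, which is not uniform in the stiffness. For damped methods
we can use slow variation of the resolvent instead.

\begin{thm}\label{thm:stiff}
Consider a damped method satisfying \eqref{alg}, and fix $\kappa\ge1$ and $0<\theta<1$. Let
$\lambda=\lceil\kappa/\theta\rceil+2$ and $g=q^\mu$ with $\mu=3\lambda\nu$. Let $f$ be contractive,
with $f'$ having Lipschitz constant $L_2$, and assume \eqref{res}. Suppose that there is a smooth
family $\bar J(t)$, $t\in\mathbb R$, of dissipative matrices with
\[
\Big\|\frac{d^j}{dt^j}(I-\dt\bar J(t))^{-1}\Big\|\le B_j\quad(j\ge1),\qquad
\|f'(z_n^{(i)})-\bar J((n+c_i)\dt)\|\le\eta\le1 .
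\]
If $\dt\le1$, $\eps\dt L_2T_f\le\tau$, and the last $\lceil N^\theta\rceil$ steps are exact, then
\[
\|E_N\|\le C\big(\eps\dt^\kappa+\eta\,\eps\dt+L_2\,\eps^2\dt^2\big).
\]
Here $\tau$ is the constant of Corollary~\ref{cor:apriori}. The constant $C$ also depends on $T_f$,
$\kappa$, $\theta$ and finitely many $B_j$, but not on $L$, $L_2$ or $d$.
\end{thm}

\begin{proof}
The hypotheses and \eqref{lip} give $V_z\le CT_f(B_1+1)$. Since $\beta>2$,
Corollary~\ref{cor:apriori} gives $D\le C\eps\dt$. Lemma~\ref{lem:lin}, with
$\bar J_n^{(i)}=\bar J((n+c_i)\dt)$, then accounts for the last two terms of the bound. We will prove
that
\begin{equation}\label{pulse}
\|\bar G_{k+\ell,k}^{(i)}\|\le C(\ell^{-\lambda}+\ell\,\dt^\lambda)\qquad(1\le\ell\le N-k).
\end{equation}
This suffices. Only $\ell>N^\theta$ contributes to $\bar E_N$, so
$\|\bar E_N\|\le C\eps\dt(N^{-\theta(\lambda-1)}+N^2\dt^\lambda)\le C\eps\dt^\kappa$.

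\emph{Step 1: smoothness and a resolvent bound.}
Fix $i$. Let $P(t)$ and $Q(t)$ be the matrices $P$ and $Q^{(i)}$ of Lemma~\ref{lem:step} for
$Z_j=\dt\bar J(t+c_j\dt)$. Put $R_t=R(\dt\bar J(t))$ and $\Gamma(t)=P(t)-R_t$. By \eqref{SPhi}, the
matrices $(I-a_{jj}\dt\bar J(t))^{-1}$ have bounded derivatives in $t$. Now $P(t)$ and $R_t$ are the
same polynomial in these matrices, evaluated at times that differ by $O(\dt)$. Hence $P$, $Q$ and
$R_t$ have bounded derivatives, while $\Gamma$ and its derivatives are $O(\dt)$.

Let $1<|w|\le2$ and $\zeta=R(\ii\omega)$. If $|q(\zeta)|\ge|q(w)|/2$, then \eqref{contact} gives
$|w-\zeta|\ge1-|\zeta|\ge c|q(w)|^\nu$. Otherwise
$|w-\zeta|\ge c|q(w)-q(\zeta)|\ge c|q(w)|/2$. Since $q(w)$ is bounded, in both cases von Neumann's
inequality yields
\begin{equation}\label{resolvent}
\|(w-R_t)^{-1}\|\le C|q(w)|^{-\nu}.
\end{equation}

\emph{Step 2: the response to a single frequency.}
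For a matrix function $Y(t,w)$, set
\[
\mathcal DY(t,w)=\Gamma(t)Y(t,w)-w\big(Y(t+\dt,w)-Y(t,w)\big).
\]
For $|w|>1$ define
\[
Y_0=(w-R_t)^{-1}Q(t),\qquad Y_{l+1}=(w-R_t)^{-1}\mathcal DY_l,\qquad X=\sum_{l=0}^{\lambda-1}Y_l .
\]
These functions are analytic in $w$ and are $O(1/w)$ at infinity. The sum telescopes to give
\begin{equation}\label{slow}
wX(t+\dt,w)-P(t)X(t,w)=(w-R_t)X-\mathcal DX=Q(t)-\mathcal DY_{\lambda-1}(t,w).
\end{equation}
Each derivative of a resolvent introduces one more resolvent. Each application of $\mathcal D$ gains a
factor $\dt$ at the cost of at most one derivative in $t$. So \eqref{resolvent} and induction on $l$
show that, for $1<|w|\le2$ and fixed $j,h\ge0$,
\[
\|\partial_t^j\partial_w^hY_l\|\le C\dt^l|q(w)|^{-\nu(2l+1+j+h)},\qquad
\|\partial_t^j\partial_w^h\mathcal DY_l\|\le C\dt^{l+1}|q(w)|^{-\nu(2l+2+j+h)}.
\]
Put $\Xi=w^{-m}g(w)X$. A derivative of order $h\le\lambda$ of $g=q^\mu$ is $O(|q|^{\mu-h})$. Since
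$\mu=3\lambda\nu$, all negative powers of $|q|$ are cancelled, and
\begin{equation}\label{cancel}
\|\partial_w^\lambda\Xi\|\le C,\qquad \|g(w)\,\mathcal DY_{\lambda-1}\|\le C\dt^\lambda
\qquad(1<|w|\le2).
\end{equation}

\emph{Step 3: superposition of frequencies.}
Fix $k$ and define
\[
H_\ell=\frac1{2\pi\ii}\oint_{|w|=1+1/N}w^{\ell-1}\,\Xi((k+\ell)\dt,w)\,dw .
\]
For $\ell=0$ the integrand is $O(w^{-2})$ at infinity, so $H_0=0$. On the contour $|w|^\ell\le e$ for
$\ell\le N$. Integrating by parts $\lambda$ times and using \eqref{cancel} gives
$\|H_\ell\|\le C\ell^{-\lambda}$ for $1\le\ell\le N$. Finally, $w^{-m}g(w)=\sum_jg_jw^{-j}$, so
\eqref{slow} and \eqref{cancel} give
\[
H_{\ell+1}=\bar P_{k+\ell}H_\ell+g_\ell\bar Q_{k+\ell}^{(i)}+O(\dt^\lambda).
\]
Up to the last term, this is the recursion \eqref{super} for $\bar G_{k+\ell,k}^{(i)}$. As
$\|\bar P_n\|\le1$, we conclude that $\|\bar G_{k+\ell,k}^{(i)}-H_\ell\|\le C\ell\dt^\lambda$. This
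proves \eqref{pulse}.
\end{proof}

\begin{rmk}
Let $f(y)=Jy+F(y)$, where $F$ has bounded derivatives. Suppose the exact solution extends to a curve
$y(t)$ on $\mathbb R$ with bounded derivatives, and take $\bar J(t)=f'(y(t))$. Then the $B_j$ depend
only on these derivative bounds and not on $J$. Moreover $\eta$ is at most $L_2$ times the largest
stage error of the unperturbed method. The middle term in Theorem~\ref{thm:stiff} is thus an error
that is already present, multiplied by $O(\eps\dt)$. For affine $f$ we have $\eta=L_2=0$, and only the
first term remains.
\end{rmk}

\section{Limits of corrections based on residuals}\label{sec:lower}

We now allow more general corrections. A \emph{residual rule} chooses each $\sigma_n^{(i)}$ in
\eqref{method} as an arbitrary function of the residuals computed before it. The rule may be
nonlinear and may have unlimited memory. It may depend on the method, $N$, $\dt$, $\eps$ and $d$, but
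it sees $f$ only through the residuals. We identify $\mathbb C$ with $\mathbb R^2$, so that
multiplication by $\ii\omega$ is skew-symmetric.

\begin{thm}\label{thm:lower}
Assume \eqref{alg}. In each of the following statements the residuals satisfy \eqref{res}.
\begin{enumerate}
\item[(a)] Suppose the method is not damped. For every residual rule and every $N$, there are a
problem $f(y)=\ii\omega y/\dt$ and residuals with
$\|E_N\|\ge\frac12b_s\eps\dt\sqrt N$. For a delayed correction with any $g$, the lower bound improves
to $\frac12b_s\eps T_f$.
\item[(b)] Suppose the method is simply damped and $g$ has degree $m<\nu$. For all large $N$, there
are a skew-symmetric linear problem with $\dt L\le1$ and residuals with
$\|E_N\|\ge c\,\eps\dt\sqrt{\log N}$. If $m=0$, the lower bound improves to $c\,\eps\dt N^{1-1/\nu}$.
\item[(c)] Fix $T_f$, and let $\eps\le1$ and $\dt$ be sufficiently small. For every residual rule, one
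of the two contractive problems
\[
f_\pm(u,v)=(-u,\,-v\pm\log\cosh u),\qquad y_0=0,
\]
has residuals that vanish in the last $\lfloor N/2\rfloor$ steps and give
$\|E_N\|\ge c\,\eps^2\dt^2$. Here $c$ depends only on the method and $T_f$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $\phi(\xi)=(I-\xi\mA)^{-1}\ve$. Identity \eqref{energy} gives
$1-|R(\ii\omega)|^2=\omega^2\phi(\ii\omega)^*M\phi(\ii\omega)$. As the left side vanishes and $M$ is
semidefinite, $M\phi\equiv0$. It follows that
\[
(I-\xi\mA^T)\mB\phi(-\xi)=\mB(I+\xi\mA)\phi(-\xi)-\xi\vb\vb^T\phi(-\xi)=R(-\xi)\vb .
\]
Also $R(\xi)R(-\xi)=1$, and therefore $Q_i(\xi)=b_i\xi R(\xi)\phi_i(-\xi)$. In particular, $1/R$ and
all the $Q_i/R$ are bounded and analytic on $\operatorname{Re}\xi\ge0$.

Write $a=a_{ss}$, so that $Q_s(\xi)=b_s\xi/(1-a\xi)$. Let
$d\varpi=a\,d\omega/(\pi(1+a^2\omega^2))$ be the Poisson probability measure for the point $1/a$. We
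claim that for every $\ell\ge1$ and all complex coefficients $\alpha_{ij}$,
\begin{equation}\label{szego}
\int|F(\ii\omega)|\,d\varpi\ge\frac{b_s}{2a},\qquad
F=R^{\ell-1}Q_s+\sum_{j=0}^{\ell-2}\sum_i\alpha_{ij}R^jQ_i .
\end{equation}
Indeed, $FR^{1-\ell}(1-a\xi)/(1+a\xi)$ is bounded and analytic on $\operatorname{Re}\xi\ge0$. It has the
same modulus as $F$ on the imaginary axis, and its value at $1/a$ is $b_s/(2a)$. The Poisson formula
gives \eqref{szego}.

Set all residuals to zero except those of stage $s$, which will have modulus $a\eps\dt$. For a delayed
correction, we can choose their phases in \eqref{super} so that
\begin{equation}\label{resonance}
|E_N|=a\eps\dt\sum_{\ell=1}^N|F_\ell^{(s)}(\ii\omega)|.
\end{equation}
Each $F_\ell^{(s)}$ has the form in \eqref{szego}. Averaging over $\omega$ gives the bound
$\frac12b_s\eps T_f$ for some $\omega$.

For a general rule, take $r_n^{(s)}=\pm a\eps\dt$ with independent fair signs. Then
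\[
E_N=\sum_{n<N}R(\ii\omega)^{N-1-n}\sum_iQ_i(\ii\omega)\big(r_n^{(i)}+\sigma_n^{(i)}\big),
\]
where $\sigma_n^{(i)}$ depends only on the signs before step $n$, and not on $\omega$. Reveal the signs
in order. The change in the conditional expectation of $E_N$ at step $n$ is $r_n^{(s)}F(\ii\omega)$,
with $F$ of the form in \eqref{szego} and $\ell=N-n$. These changes are orthogonal. So \eqref{szego}
and the Cauchy--Schwarz inequality give
\[
\mathbb E\int|E_N|^2\,d\varpi\ge N\big(\tfrac12b_s\eps\dt\big)^2 .
\]
Some choice of the signs and of $\omega$ attains at least this average.

(b) The polynomial $g$ vanishes at $1$ to order at most $\nu-1$, and $R(\xi)=1+\xi+O(\xi^2)$. For small
$\omega>0$ we therefore have
\[
|Q_s(\ii\omega)\,g(R(\ii\omega))|\ge c\,\omega^\nu,\qquad |R(\ii\omega)|\ge e^{-C\omega^\nu}.
\]
Let $\omega_j=2^{-j/\nu}$. For $j$ at least some fixed $j_0$, formula \eqref{F} gives
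$|F_\ell^{(s)}(\ii\omega_j)|\ge c2^{-j}$ whenever $2^j\le\ell<2^{j+1}$. Take $f$ diagonal, with entries
$\ii\omega_j/\dt$ for $j_0\le j<\lfloor\log_2N\rfloor$. For $2^j\le\ell<2^{j+1}$, let $r_{N-\ell}^{(s)}$
have norm $a_{ss}\eps\dt$ and lie along coordinate $j$, with the phase that makes its contribution to
$E_N$ positive. Set all other residuals to zero. Every coordinate of $E_N$ is then at least
$c\,\eps\dt$, which proves the first bound. For $m=0$, use \eqref{resonance} with $\omega=N^{-1/\nu}$.
Each of its terms is then at least $cN^{-1/\nu}$.

(c) Both problems are contractive because $|\tanh u|\le1$, and both have $z_n=0$. We give the two
problems the same residuals. They then receive the same corrections and have the same $u$ components.
In the first $\lceil N/2\rceil$ steps take $r_n^{(i)}=(\pm a_{ii}\eps\dt,0)$, with the sign of the first
component of $x_n^{(i)}$, and afterwards take zero. In those first steps,
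$|u_n^{(i)}|\ge a_{ii}\eps\dt/(1+a_{ii}\dt)$.

Let $w_n$ be the difference of the two $v$ components, and let $\mathbf h_n$ be the vector with entries
$\log\cosh u_n^{(i)}\ge0$. Then $w_0=0$ and
\[
w_{n+1}=R(-\dt)\,w_n+2\dt\,\vb^T(I+\dt\mA)^{-1}\mathbf h_n .
\]
For small $\dt$, we have $R(-\dt)\ge e^{-2\dt}$, and the entries of $\vb^T(I+\dt\mA)^{-1}$ are at least
$b_i/2$. Thus $w_N\ge e^{-2T_f}\dt\sum_n\vb^T\mathbf h_n\ge c\,\eps^2\dt^2$. One of the two errors is at
least $w_N/2$.
\end{proof}

Part (c) shows that the quadratic term in Theorems~\ref{thm:acc} and~\ref{thm:stiff} cannot be removed.
Part (b) shows that, without corrections, the error on linear problems can grow like $N^{3/4}$ for
SDIRK3 and like $N^{5/6}$ for SDIRK4. Combining parts (a) and (b) with Theorem~\ref{thm:stab}(b) for
$L_0=0$ determines when all growth can be prevented.

\begin{cor}\label{cor:iff}
Assume \eqref{alg}. There is a residual rule with $\|E_N\|\le C\eps\dt$ for all linear contractive
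problems, all $N$ and $\dt$, and all residuals satisfying \eqref{res}, if and only if the method is
damped. For a simply damped method, the least degree of a delay polynomial with this property is $\nu$.
\end{cor}

\section{Conclusions}\label{sec:conc}

The error of an inaccurate implicit stage can be corrected without revisiting that stage. For damped,
algebraically stable DIRK methods on contractive problems, a fixed number of delays gives a
perturbation error $O(\eps\dt(1+V))$ with no additional evaluation of $f$. The bound involves the
variation of the resolvent of the Jacobian, and not the size of the Jacobian. Under the smoothness
hypotheses of Section~\ref{sec:acc}, accurate solves in the final steps give any power of $\dt$ in the
term that is linear in $\eps$, apart from the term $\eta\,\eps\dt$ in the stiff case. The term
$\eps^2\dt^2$ and the need for damping are limitations of every correction that uses only residuals.

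These are worst case results for a constant step size, and we report no numerical experiments. They
assume that the explicit evaluations are exact, and that the inexact solver continues to meet
\eqref{res} when its right hand side includes the delayed terms. The constants grow with $m$, since
the coefficients of $(\zeta-1)^m$ have absolute sum $2^m$, and we have not optimized them. The filters
with small coefficient sums in \cite{Gunturk} may be useful for this. We do not claim that the
condition $\beta>2$, or the linear dependence on $V$, is optimal in Theorem~\ref{thm:stab}(c).

\end{document}
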